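# Lemke's Method for Coercive Coulomb Friction Problems: Logarithmic Size and, for Almost Every Load, Logarithmically Many Pivots

Claude

*Autonomous unpublished manuscript*

## Abstract

Frictional grasping is usually cast as a linear complementarity problem by replacing each friction cone with a pyramid. Satisfying Coulomb's law to accuracy $\varepsilon$ then takes order $1/\varepsilon$ variables per contact. We construct a linear complementarity problem with $\frac52\log_2(1/\varepsilon)+O(1)$ variables per point contact, together with a covering vector for Lemke's method. The compliance matrix is assumed to be coercive on the friction cone, and the friction coefficients may be arbitrarily large. For small $\varepsilon$, the method finds a solution for every load. For almost every fixed load, its number of pivots exceeds the number of positive solution components by at most a constant independent of $\varepsilon$. Asymptotically, each binary digit of accuracy costs $5/4$ pivots per point contact. No linear complementarity model achieves a smaller order of size.

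**Keywords:** robotic grasping problem; Coulomb friction; complementarity problem; Lemke's method; pivot count

**MSC:** 90C33; 65H10; 74M10

## 1. Introduction

A robotic hand holds an object through friction. Unilateral contact makes the forces and displacements complementary, and a linearized friction law turns their computation into a linear complementarity problem (LCP). Ai and Li [1] recently developed block Kaczmarz methods to solve such grasping LCPs accurately. They use pyramids with four and eight sides and tolerances down to $10^{-8}$, and they report that Lemke's method fails on their eight-sided models.

At these tolerances, the accuracy of the forces is limited by the model. An exact solution of an eight-sided model can violate Coulomb's law by about ten percent, and a pyramid accurate to $10^{-8}$ needs more than $7\times10^7$ sides (Section 4.1). This raises the question of whether a small LCP can describe circular friction to high accuracy and still be solved reliably in few pivots.

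Klarbring [2] used pyramids for elastic contact, and Al-Fahed and Panagiotopoulos [3] used them for grippers. Stewart and Trinkle [4] and Anitescu and Potra [5] obtained pyramidal time-stepping models that Lemke's method [6] provably solves. One variable per side remains the standard formulation [7]. The circular cone is treated instead by nonlinear methods [8–10]. Simplicial homotopies with shrinking mesh, introduced by Eaves [11] and analyzed by Saigal [12], solve general nonlinear equations by pivoting. They work on a triangulation, with new function evaluations along the way, rather than on one fixed small LCP.

Compact descriptions of curved sets have been developed in other areas. Ben-Tal and Nemirovski [13] approximated the second-order cone with logarithmically many inequalities by repeated reflection; see also [14]. Yarotsky [15] approximated squares and products by iterating the tent map, and Beach et al. [16] used this in integer programming. Networks of such operations can be written as LCPs [17]. Our model is assembled from these ideas, so its small size is to be expected. The difficulty is the pivot count. A small model still has exponentially many linear pieces, and Lemke's method may visit exponentially many of them (Section 4.3).

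We choose the covering vector so that Lemke's artificial variable releases the reflections from coarse to fine. Our approximation is of second order. Near a typical regular solution, the current point is therefore much more accurate than the scale of the next reflection, and a reflection that has been switched on is never switched off. For coercive problems with $m$ point contacts and small $\varepsilon$, we prove the following in exact arithmetic.

- For every load, Lemke's method solves an explicit LCP with $\frac52m\log_2(1/\varepsilon)+O(m)$ variables. The result satisfies Coulomb's law to accuracy $\varepsilon$ (Theorem 1).
- For almost every load, the forces are within $O(\varepsilon)$ of an exact Coulomb solution, and the number of pivots is $(\frac54+o(1))\,m\log_2(1/\varepsilon)$. It is within an additive constant of the fewest pivots that could produce the computed solution from the slack basis (Theorem 2). The constant depends on the instance, but the leading coefficient does not.
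- Every LCP model of accuracy $\varepsilon$ needs $\Omega(\log(1/\varepsilon))$ variables (Theorem 3).

Soft-finger contacts are covered with different numerical coefficients.

Section 2 states the problem and the standard tools. Section 3 constructs the model and analyzes Lemke's method. Section 4 gives comparisons and lower bounds, and Section 5 concludes.

## 2. Problem Description and Preliminaries

Consider $m$ contacts with friction coefficients $\mu_i>0$. At each contact, the force $(r_N,r_T)$ and the relative displacement $(u_N,u_T)$ lie in $\mathbb R\times\mathbb R^p$, where $p\ge2$. A point contact has $p=2$. A soft finger with an ellipsoidal limit surface has $p=3$, after its coordinates are scaled. We omit the contact index when discussing one contact.

Given a matrix $W$ and a load $q$, the Coulomb problem asks for $r$ and $u=Wr+q$ such that, at every contact,

$$
0\le r_N\perp u_N\ge0,\qquad \|r_T\|\le\mu r_N,\qquad r_T^{\mathsf T}u_T=-\mu r_N\|u_T\|. \tag{1}
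$$

Norms are Euclidean, and $s_+=\max(s,0)$. Let $K$ be the product of the cones $\{\|r_T\|\le\mu r_N\}$.

**Definition 1.** The matrix $W$ is *coercive* if $r^{\mathsf T}Wr>0$ for every nonzero $r\in K$. Symmetry is not required.

For a grasp, $W=E+G^{\mathsf T}DG$. Here $E$ is the finger compliance and $G$ is the grasp matrix. The positive definite matrix $D$ is the compliance of a support of the object, or a multiple of its inverse mass matrix in a time step. If $E$ is positive definite, so is $W$. If $E=0$, coercivity is the usual pointedness condition that $Gr\ne0$ for nonzero $r\in K$. The static equilibrium of an unsupported object, which need not exist, is outside this setting.

For $y=(y_0,x)\in\mathbb R\times\mathbb R^p$, define

$$
\Pi(y)=\Big((y_0)_+,\ \min\{1,\ \mu(y_0)_+/\|x\|\}\,x\Big),
$$

with tangential part $\Pi_T(y)=0$ when $x=0$. Applied contact by contact, $\Pi$ is Lipschitz and semialgebraic. Conditions (1) are equivalent to $r=\Pi(r-u)$ [8]. Hence the exact forces are the vectors $\Pi(y)$ for which

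$$
H(y):=y+(W-I)\Pi(y)=-q. \tag{2}
$$

**Definition 2.** A force $r$, with $u=Wr+q$, is an *$\varepsilon$-solution* if at every contact

$$
0\le r_N\perp u_N\ge0,\qquad r_T^{\mathsf T}u_T\le0,\qquad \|r_T-\Pi_T(r-u)\|\le\varepsilon\|r_T-u_T\|.
$$

Lemke's method solves an LCP with data $(M,b)$ of order $n$ through the system

$$
w=Mz+b+td\ge0,\qquad z\ge0,\qquad t\ge0,\qquad z^{\mathsf T}w=0, \tag{3}
$$

where $d>0$ is the covering vector. We always use the lexicographic rule. If $b\ge0$, the method returns $z=0$ without pivoting.

**Lemma 1** ([6], [18, Chapter 4]). *Suppose $b\not\ge0$. For all small $\eta>0$, Lemke's method visits the same bases as it does for the nondegenerate problem with right-hand side $b+(\eta,\eta^2,\dots,\eta^n)^{\mathsf T}$. For that problem, the following hold.*

1. *The method follows a path of solutions of (3) with edges $E_1,E_2,\dots$. The edge $E_1$ is the ray $z=0$, traversed with $t$ decreasing. The $k$th pivot reaches the end vertex of $E_k$.*
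2. *After finitely many pivots, either $t=0$ or the next edge is a ray different from $E_1$.*
3. *Each edge has a pattern $\sigma\subseteq\{1,\dots,n\}$. In its relative interior, $z_a>0=w_a$ for $a\in\sigma$, and $w_a>0=z_a$ otherwise. Different edges have different patterns, and consecutive patterns differ in one index.*

*As $\eta\to0$, the vertices converge to the solutions of (3) computed by the method.*

**Lemma 2** (Łojasiewicz inequality [19, Corollary 2.6.7]). *Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose $g$ vanishes wherever $f$ does. Then $|g|\le C|f|^\gamma$ for some $C,\gamma>0$.*

**Definition 3.** Let $\psi(\tau)=2\min(\tau,1-\tau)$ be the tent map on $[0,1]$, and put $\chi_j(\tau)=2\psi^{j-1}(\tau)-1$ for $j\ge1$. A number $\tau$ is *typical* if $\inf_j(3/2)^j|\chi_j(\tau)|>0$ and the indices with $\chi_j(\tau)>0$ have density $1/2$.

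**Lemma 3.** *Almost every $\tau\in[0,1]$ is typical.*

**Proof.** For uniform $\tau$, each $\chi_j$ is uniform on $[-1,1]$, and their signs are independent. The event $|\chi_j|\le(2/3)^j$ has probability $(2/3)^j$, and almost surely no $\chi_j$ vanishes. Apply the Borel–Cantelli lemma and the strong law of large numbers. □

## 3. The Folded Complementarity Model and Convergence Analysis

Fix a depth $\nu\ge1$. For $t\ge0$, write

$$
[s]_\delta=(s-\delta t)_+ .
$$

Each bracket below will become one LCP variable, and its subscript will be the corresponding entry of the covering vector. We call $s-\delta t$ its *slack*.

A *chain* takes an input $\xi_0=\xi=(\alpha,\beta)$ and computes

$$
z_j=[f_j^{\mathsf T}\xi_{j-1}]_{4^j},\qquad \xi_j=\xi_{j-1}-2z_jb_j,\qquad j=1,\dots,\nu .
$$

The variable $z_j$ has *level* $j$. We use two kinds of chain. At $t=0$, they are forms of the constructions in [13] and [15].

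- The **circular chain** has $f_j=b_j=(-\sin\theta_j,\cos\theta_j)$, where $\theta_j=2^{-j}\pi/2$. Its output is
$$\mathcal N(\alpha,\beta)=\alpha+2\sum_j z_j\sin\theta_j .$$
Its *sector* is $\{\alpha,\beta\ge0\}$, and its *target* is $\|\xi\|$. An input with polar angle $\tau\pi/2$ has *position* $\tau$.
- The **parabolic chain** has $f_j=(-2^{-j},1)$ and $b_j=(0,1)$. Its output is
$$\mathcal S(\alpha,\beta)=4\sum_j2^{-j}z_j .$$
Its sector is $\{0\le\beta\le\alpha\}$, and its target is $\beta^2/\alpha$, taken as zero at the origin. The position is $\tau=\beta/\alpha$.

In both outputs, the weight of $z_j$ is at most $4\cdot2^{-j}$. Algorithm 1 combines the chains into an approximation of $\Pi$.

---

**Algorithm 1** The contact map $r=\Pi_{\nu,t}(y)$

**Require:** $y=(y_0,x)$, depth $\nu$, $t\ge0$, parameter $\Lambda\ge1$

1. Set $\bar x_k=2[x_k]_1-x_k$ for $k=1,\dots,p$.
2. Set $h_1=\bar x_1$, then $h_k=\mathcal N(h_{k-1},\bar x_k)$ for $k=2,\dots,p$, and $h=h_p$.
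3. Set $\rho=\mu y_0-[\mu y_0-2h]_1+[-\mu y_0-2h]_1$.
4. For each $k$, set
$$v_k=\tfrac32\big(\mathcal S(6h,\,3h+\rho+\bar x_k)-\mathcal S(6h,\,3h+\rho-\bar x_k)\big)-3\bar x_k .$$
5. For each $k$ and both signs, set $g_k^\pm=\pm x_k-[\pm x_k-v_k]_1$.
6. Return $r_N=[y_0]_\Lambda$ and $r_{T,k}=[g_k^+]_{\mu\Lambda}-[g_k^-]_{\mu\Lambda}$.

---

Brackets outside the chains have level $0$. Over all contacts, the number of brackets is

$$
n=m\big((3p-1)\nu+5p+3\big).
$$

Collect their values in $z$ and their subscripts in $d$. Every bracket has an argument that is linear in $y$ and in the earlier brackets. Thus Algorithm 1 has the form

$$
z=(By+Lz-td)_+,\qquad r=Rz,
$$

where $L$ is strictly lower triangular. The matrices $B,L,R$ depend only on $m$, $p$, $\nu$ and the friction coefficients. Substituting $y=(I-W)Rz-q$ gives (3) with

$$
M=I-L-B(I-W)R,\qquad b=Bq. \tag{4}
$$

The vector of slacks is then $z-w$. For each $t\ge0$, the solutions of (3)–(4) correspond one-to-one to the solutions $y$ of

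$$
y+(W-I)\Pi_{\nu,t}(y)=-q. \tag{5}
$$

---

**Algorithm 2** Lemke's method on the folded model

**Require:** $W$, $q$, friction coefficients, depth $\nu$, parameter $\Lambda$

1. Form $M$, $b$ and $d$ as above.
2. Run Lemke's method with covering vector $d$.
3. Return $r=Rz$.

---

For a pattern $\sigma$, replace each bracket by its slack if it belongs to $\sigma$, and by zero otherwise. The slacks and the output become linear functions $s_a^\sigma(y,t)$ and $\Pi^\sigma(y,t)$. Put $H^\sigma=y+(W-I)\Pi^\sigma$, and let $J(\sigma)$ be the highest level in $\sigma$, with $J(\emptyset)=0$. The pattern is *admissible* at $(y,t)$ if the actual slacks satisfy $s_a\ge0$ for $a\in\sigma$ and $s_a\le0$ otherwise.

We begin the analysis with a single chain.

**Lemma 4.** *Both chains have the following properties.*

*(a) For every pattern, $\|\nabla_\xi s_j^\sigma\|\le3$ and $-\frac53\,4^j\le\partial_ts_j^\sigma\le-\frac13\,4^j$. Consequently, $s_j$ is $3$-Lipschitz in $\xi$, the output is $13$-Lipschitz in $\xi$, and*

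$$
s_j(\xi,0)-\tfrac53\,4^jt\le s_j(\xi,t)\le s_j(\xi,0)-\tfrac13\,4^jt. \tag{6}
$$

*(b) Let $t=0$, and let $\xi\ne0$ lie in the sector with position $\tau$. For the circular chain,*

$$
s_j=\|\xi\|\sin\big(\theta_j\chi_j(\tau)\big),\qquad \max\{\alpha,\beta,\|\xi\|\cos\theta_\nu\}\le\mathcal N\le\|\xi\|.
$$

*For the parabolic chain,*

$$
s_j=2^{-j}\alpha\chi_j(\tau),\qquad 0\le\beta^2/\alpha-\mathcal S\le4^{-\nu}\alpha .
$$

*(c) For $\xi$ in the sector and $t\ge0$, the output differs from the target by at most $C(4^{-\nu}\|\xi\|+\|\xi\|^{1/3}t^{2/3})$, with $C$ absolute.*

**Proof.** (a) A step outside the pattern leaves the state unchanged. A circular step in the pattern is an orthogonal reflection followed by the translation $2\cdot4^jt\,b_j$. A parabolic step in the pattern fixes $\alpha$ and sends $\beta$ to $-\beta+2^{1-j}\alpha+2\cdot4^jt$. In both cases,

$$
|f_j^{\mathsf T}\partial_t\xi_{j-1}|\le2\sum_{l=1}^{j-1}4^l\le\tfrac23\,4^j,
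$$

which gives the bounds on $\partial_ts_j^\sigma$. The circular gradient has norm $1$. In the parabolic case, $|\partial_\beta s_j^\sigma|=1$ and $|\partial_\alpha s_j^\sigma|\le2$. The actual slack is a continuous selection of finitely many of these linear functions, so it inherits the bounds. The output weights sum to at most $4$.

(b) Step $j$ reflects positions above $2^{-j}$ about $2^{-j}$. By induction, $\xi_j$ has position $2^{-j}\psi^j(\tau)$, which gives both formulas for $s_j$.

In the circular chain, $\|\xi_j\|=\|\xi\|$ and $\mathcal N$ is the first coordinate of $\xi_\nu$. That coordinate equals $\max(\alpha,\beta)$ after one step and never decreases. In the parabolic chain, $\beta_{j-1}^2-\beta_j^2=4\cdot2^{-j}\alpha z_j$. Hence $\beta^2-\alpha\mathcal S=\beta_\nu^2\in[0,4^{-\nu}\alpha^2]$.

(c) By (6) and (b),

$$
0\le z_j(\xi,0)-z_j(\xi,t)\le2\min(2^{-j}\|\xi\|,\,4^jt).
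$$

The output therefore changes by at most $8\sum_j\min(4^{-j}\|\xi\|,2^jt)$. For $t>0$, split this sum at $8^j=\|\xi\|/t$. Both parts are geometric sums bounded by $C\|\xi\|^{1/3}t^{2/3}$. □

At $t=0$, we also allow $\nu=\infty$. The output series converge, and each chain returns its target on its sector. We call this the *limit computation* and denote its slacks by $s_a^\infty(y)$.

**Lemma 5.** *Let $r=\Pi_{\nu,t}(y)$ at one contact.*

*(a) Every coordinate of $r$ lies between $0$ and the corresponding coordinate of $y$. This remains true for arbitrary positive subscripts.*

*(b) If $t=0$, every chain input lies in its sector, $r_N=(y_0)_+$, and*

$$
\|r_T-\Pi_T(y)\|\le7p\,4^{-\nu}\|x\|.
$$

*In particular, the limit computation returns $\Pi(y)$.*

**Proof.** Part (a) follows from Step 6 and $g_k^\pm\le\pm x_k$.

For (b), the case $x=0$ is immediate. Otherwise $\bar x_k=|x_k|$, and Lemma 4(b) gives

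$$
\max_k|x_k|\le h\le\|x\|,\qquad 1-\frac h{\|x\|}\le1-\cos^{p-1}\theta_\nu\le(p-1)\frac{\pi^2}8\,4^{-\nu}.
$$

Step 3 truncates $\mu y_0$ to $[-2h,2h]$, so $3h+\rho\pm\bar x_k\in[0,6h]$. With exact targets, Step 4 would give $v_k=\rho|x_k|/h$. Its actual error is at most $9\cdot4^{-\nu}h$.

Steps 5 and 6 give $r_{T,k}=\operatorname{sign}(x_k)\min(|x_k|,v_k)_+$. Thus $r_T$ is within $9\sqrt p\,4^{-\nu}\|x\|$ of $\min\{1,\mu(y_0)_+/h\}\,x$. Replacing $h$ by $\|x\|$ changes the scalar factor by at most $1-h/\|x\|$. Finally, $9\sqrt p+(p-1)\pi^2/8\le7p$ for $p\ge2$. □

From now on, $C$ and $c$ denote positive constants that may change from line to line. They never depend on $\nu$, $t$, a level or a pattern.

**Lemma 6.** *Put $e=4^{-\nu}\|y\|+\|y\|^{1/3}t^{2/3}+t$, and let the variable $a$ have level $j$. With constants depending only on $m,p,\Lambda$ and the $\mu_i$, the following hold.*

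*(a) The functions $s_a^\infty$ are $C$-Lipschitz, and*

$$
\|\Pi_{\nu,t}(y)-\Pi(y)\|\le Ce,\qquad |s_a(y,t)-s_a^\infty(y)|\le C(e+4^jt).
$$

*If $j\ge1$, then also $s_a(y,t)\le C(2^{-j}\|y\|+e)-\frac13\,4^jt$.*

*(b) For every pattern $\sigma$,*

$$
\|\nabla_ys_a^\sigma\|\le C,\qquad \|\partial_t\Pi^\sigma\|\le C2^{J(\sigma)}.
$$

*If $j\ge1$, then also $\partial_ts_a^\sigma\le C2^{J(\sigma)}-\frac13\,4^j$.*

*(c) Suppose no limit slack vanishes at $y^*$. Then $\Pi$ is differentiable at $y^*$. If $\sigma$ agrees with $\{a:s_a^\infty(y^*)>0\}$ on all levels up to $l\le\nu$, then*

$$
\|\nabla_y\Pi^\sigma-\Pi'(y^*)\|\le C2^{-l}.
$$

**Proof.** Regard each whole chain as one operation. The number of operations is then independent of $\nu$, and each is uniformly Lipschitz in its input.

(a) Evaluate each operation at the input that it receives in the limit computation. A level-zero bracket then errs by at most $Ct$. A chain errs by at most $Ce$, by Lemmas 4(c) and 5(b). Induction over the operations shows that all their actual inputs and outputs are within $Ce$ of the limit values. The statements about slacks now follow from Lemma 4(a),(b).

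(b) For a fixed input, the $t$-derivative of a chain output has absolute value at most $\sum_{l\le J(\sigma)}4\cdot2^{-l}\cdot\frac53\,4^l\le C2^{J(\sigma)}$. By the chain rule, the inputs and outputs of all operations have $y$-derivatives bounded by $C$ and $t$-derivatives bounded by $C2^{J(\sigma)}$. Apply Lemma 4(a) to the chain containing $a$.

(c) In an infinite chain, each $z_j$ is $3$-Lipschitz and is linear near an input at which no slack vanishes. The weights are summable, so the output can be differentiated term by term there. Its gradient and the gradient for $\sigma$ have the same first $l$ terms, and hence differ by at most $24\cdot2^{-l}$. The level-zero operations have identical derivatives. The chain rule completes the proof. □

**Lemma 7.** *Let $W$ be coercive. There are $\Lambda_0,\nu_0$ and $C$, independent of $q$, such that for $\Lambda\ge\Lambda_0$ and $\nu\ge\nu_0$, every solution of (5) with $t\ge0$ satisfies $\|y\|\le C\|q\|$. If $W$ is positive definite, this holds for every $\nu\ge1$ and every positive covering vector.*

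**Proof.** Let $r=\Pi_{\nu,t}(y)$. Equation (5) says that $r-y=Wr+q$. Lemma 5(a) gives $r^{\mathsf T}(r-y)\le0$, so

$$
r^{\mathsf T}Wr\le\|q\|\,\|r\|. \tag{7}
$$

Since $y=(I-W)r-q$, this settles the positive definite case.

In general, we first show that $r$ is close to $K$. The numbers $g_k^\pm$ do not depend on $\Lambda$. By the proof of Lemma 6(a), the vector $\tilde r_T$ with entries $(g_k^+)_+-(g_k^-)_+$ satisfies $\|\tilde r_T\|\le\mu(y_0)_++Ce$, with $C$ independent of $\Lambda$.

At most one of $g_k^+,g_k^-$ is positive. Hence $\|r_T\|$ is the distance from $\tilde r_T$ to the cube $[-\mu\Lambda t,\mu\Lambda t]^p$, which is at most $(\|\tilde r_T\|-\mu\Lambda t)_+$. Moreover,

$$
e\le(4^{-\nu}+\Lambda^{-2/3}+\Lambda^{-1})(\|y\|+\Lambda t).
$$

Given $\delta\in(0,\frac12]$, all sufficiently large $\Lambda$ and $\nu$ therefore give

$$
\|r_T\|\le\mu\big((y_0)_+-\Lambda t+\delta(\|y\|+\Lambda t)\big)_+ .
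$$

The right side is zero if $\Lambda t\ge3\|y\|$, and is at most $\mu r_N+4\mu\delta\|y\|$ otherwise. Thus $\operatorname{dist}(r,K)\le C\delta\|y\|$.

By compactness, there are $\lambda,\delta_0>0$ such that $r^{\mathsf T}Wr\ge\lambda\|r\|^2$ whenever $\operatorname{dist}(r,K)\le\delta_0\|r\|$. If $\|r\|>\|q\|$, then $\|y\|\le(\|I-W\|+1)\|r\|$, so this applies when $\delta$ is small. By (7), $\|r\|\le\max(1,1/\lambda)\|q\|$ in all cases. □

**Definition 4.** A load $q$ is *regular* if, at every solution $y^*$ of (2),

1. no level-zero slack of the limit computation vanishes, and every chain has a nonzero input with typical position;
2. the derivative $H'(y^*)$ is nonsingular.

By Lemma 4(b), the first condition implies

$$
|s_a^\infty(y^*)|\ge c\,3^{-j}\quad\text{for every variable $a$ of level $j\ge0$}. \tag{8}
$$

The derivative in the second condition then exists by Lemma 6(c).

**Lemma 8.** *For every $W$, almost every load is regular.*

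**Proof.** At one contact, a level-zero limit slack can vanish only if some $x_k=0$ or $\mu y_0\in\{0,\pm\|x\|,\pm2\|x\|\}$. These conditions define a null set.

Now fix $y_0$ and $\|x\|>0$, which fixes $\rho$, and let the direction of $x$ be uniform on the sphere. The chain positions are

$$
\frac2\pi\arctan\frac{|x_k|}{(x_1^2+\dots+x_{k-1}^2)^{1/2}}
\qquad\text{and}\qquad
\frac{3\|x\|+\rho\pm|x_k|}{6\|x\|}.
$$

Each has a density, because $p\ge2$. By Lemma 3 and Fubini's theorem, the first condition fails only on a null set of points $y$. Its image under the Lipschitz map $H$ is null.

The map $H$ is smooth near every remaining point. By Sard's theorem, those with singular derivative also have a null image. □

We can now prove the two main results. In both, $W$ is coercive, $\Lambda\ge\Lambda_0$ is fixed, and $\nu\ge\nu_0$. For positive definite $W$, one may take $\Lambda=1$ and any $\nu\ge1$.

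**Theorem 1.** *For every load $q$, Algorithm 2 terminates with a solution of the LCP. Every solution $z$ of the LCP gives an $\varepsilon$-solution $r=Rz$, where*

$$
\varepsilon=7p\,4^{-\nu}.
$$

*Moreover, $r$ is within $C\varepsilon^\gamma$ of an exact solution of (1). The constants $C,\gamma>0$ depend on the problem but not on $\nu$.*

**Proof.** Suppose the path in Lemma 1 ends in a ray. Its direction $(\dot z,\dot w,\dot t)$ is nonnegative and complementary, so it solves (3)–(4) with $q=0$. By Lemma 7, the associated $y$ is zero. All brackets vanish at $y=0$, so $\dot z=0$. Hence $\dot t>0$ and $\dot w=\dot td>0$. The ray therefore has the empty pattern and equals $E_1$, a contradiction.

For a solution with $t=0$, we have $y=r-u$. Lemma 5 shows that $r$ is an $\varepsilon$-solution. Lemma 7 bounds $y$ uniformly in $\nu$, and

$$
\|H(y)+q\|=\|(W-I)(\Pi(y)-r)\|\le C\varepsilon .
$$

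Letting $\nu\to\infty$ shows that the solution set $Y$ of (2) is nonempty. Apply Lemma 2 to $\|H+q\|$ and $\operatorname{dist}(\cdot,Y)$ on a large ball, and use the Lipschitz continuity of $\Pi$. □

**Theorem 2.** *Let $q$ be regular, which holds for almost every load. Let $z$ be the solution computed by Algorithm 2, and let $P$ be the number of pivots. There is a constant $C$, depending on the problem and on $\Lambda$ but not on $\nu$, such that $Rz$ is within $C4^{-\nu}$ of an exact solution of (1), and*

$$
|\operatorname{supp}z|\le P\le|\operatorname{supp}z|+C. \tag{9}
$$

*As $\varepsilon=7p\,4^{-\nu}$ tends to zero,*

$$
P=\Big(\frac{3p-1}4+o(1)\Big)\,m\log_2\frac1\varepsilon . \tag{10}
$$

**Proof.** The lower bound in (9) holds because each pivot introduces one variable. For the other claims we may assume that $\nu$ is large, since finitely many depths can be absorbed in $C$.

*Step 1: The path is close to an exact solution.* The solution set $Y$ of (2) is nonempty by Theorem 1. It is compact, because exact forces lie in $K$ and satisfy (7). Its points have nonsingular derivatives, so $Y$ is finite. On any fixed ball, it follows that

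$$
\operatorname{dist}(y,Y)\le C\|H(y)+q\|.
$$

By Lemmas 6(a) and 7, every solution $(y,t)$ of (5) with $t\le1$ therefore has a point $y^*\in Y$ with

$$
\|y-y^*\|\le C(t^{2/3}+4^{-\nu}). \tag{11}
$$

At $t=0$, this proves the stated error bound.

*Step 2: Coarse variables have their final signs.* Let $a$ have level $j\le\nu$. By (11) and Lemma 6(a),

$$
|s_a(y,t)-s_a^\infty(y^*)|\le C(4^jt+t^{2/3}+4^{-\nu}).
$$

If $t\le c_1 12^{-j}$, the right side is at most $C\big(c_1+c_1^{2/3}+(3/4)^\nu\big)3^{-j}$. Compare this with (8). For a small fixed $c_1\in(0,1]$ and all large $\nu$,

$$
t\le c_112^{-j}\quad\Longrightarrow\quad s_a(y,t)\,s_a^\infty(y^*)>0. \tag{12}
$$

*Step 3: Fine variables are still zero.* Let $\sigma$ be admissible at a solution $(y,t)$ with $t>0$, and suppose $J=J(\sigma)\ge1$. A variable of level $J$ has nonnegative slack. Since $y$ is bounded and $4^{-\nu}\le2^{-J}$, Lemma 6(a) gives

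$$
4^Jt\le C(2^{-J}+t^{2/3}+t).
$$

For $t\ge1$, this bounds $J$. For $t\le1$, it implies $8^Jt\le C$ or $4^Jt^{1/3}\le C$. In every case, including $J=0$,

$$
2^{J(\sigma)}\le C\max(1,t^{-1/3}). \tag{13}
$$

*Step 4: A vanishing slack moves in a known direction.* Put $t_0=c_112^{-j_0}$, where $j_0$ will be a large constant, and take $\nu\ge j_0$. Let $\sigma$ be admissible at a solution $(y,t)$ with $t\le t_0$. By (12), $\sigma$ agrees with the limit signs at $y^*$ on all levels up to $j_0$. For all sufficiently large $j_0$, Lemma 6(c) gives

$$
\|(\nabla_yH^\sigma)^{-1}\|\le2\max_{y^*\in Y}\|H'(y^*)^{-1}\|.
$$

The directions satisfying $H^\sigma(\dot y,\dot t)=0$ thus form a line parametrized by $t$. By Lemma 6(b), $\|dy/dt\|\le C2^{J(\sigma)}$ on this line.

Suppose that $s_a(y,t)=0$ for a variable of level $j$. By (12), $t>c_112^{-j}$, and hence $j>j_0$. By (13), $2^{J(\sigma)}\le C\,12^{j/3}$. Along the line, Lemma 6(b) now yields

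$$
\frac{ds_a^\sigma}{dt}\le C\,12^{j/3}-\tfrac13\,4^j .
$$

The constant does not depend on $j_0$, and $12^{1/3}<4$. We can therefore fix $j_0$ so that, in this situation,

$$
\frac{ds_a^\sigma}{dt}<0. \tag{14}
$$

*Step 5: Counting pivots.* If $P=0$, then (9) is trivial. Otherwise, consider the perturbed path of Lemma 1, with edges $E_1,\dots,E_P$ and patterns $\sigma_1,\dots,\sigma_P$. The perturbation only adds constants to the slacks. The direction of $E_k$ therefore satisfies

$$
H^{\sigma_k}(\dot y,\dot t)=0,\qquad \dot z_a-\dot w_a=s_a^{\sigma_k}(\dot y,\dot t).
$$

Let $(y_k,t_k)$ correspond to the limit of the end vertex of $E_k$ as $\eta\to0$. This point solves (5), and $\sigma_k$ is admissible there. So is $\sigma_{k+1}$ if $k<P$.

Let $k_0$ be the first index with $t_{k_0}\le t_0$. It exists because $t_P=0$. By (13), the patterns $\sigma_1,\dots,\sigma_{k_0-1}$ use only levels below a constant. They are distinct, so $k_0\le C$.

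On $E_{k_0}$, the variable $t$ decreases, because either $k_0=1$ or $t_{k_0-1}>t_{k_0}$. Suppose inductively that $k<P$, that $t_k\le t_0$, and that $t$ decreases on $E_k$. Let $a$ be the index in which $\sigma_k$ and $\sigma_{k+1}$ differ. Both patterns are admissible at $(y_k,t_k)$, so $s_a(y_k,t_k)=0$ and (14) applies to both.

Along $E_k$, inequality (14) shows that $z_a-w_a$ increases to its final value zero. It was therefore negative, so $a\notin\sigma_k$ and

$$
\sigma_{k+1}=\sigma_k\cup\{a\}.
$$

Along $E_{k+1}$, the quantity $z_a-w_a=z_a$ increases from zero. By (14) again, $t$ decreases on $E_{k+1}$. In particular $t_{k+1}\le t_0$, which completes the induction.

It follows that $P\le k_0+|\sigma_P|$. At $t=0$, implication (12) applies to every level. Hence

$$
\sigma_P=\operatorname{supp}z=\{a\text{ of level at most }\nu:\ s_a^\infty(y^*)>0\},
$$

and (9) follows. There are $(3p-1)m$ chains, each with a typical position, and $Y$ is finite. Therefore $|\operatorname{supp}z|=(\frac12+o(1))(3p-1)m\nu$. Since $\nu=\frac12\log_2(7p/\varepsilon)$, this proves (10). □

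The conditioning of the solution and the size of the friction coefficients enter only the lower-order terms of (10). After a bounded initial phase, the pattern of positive variables only grows.

## 4. Comparison Results

The comparisons in this section are analytical. All concern point contacts, so $p=2$.

### 4.1. Pyramid Approximations

Take one contact with $W=I$, so that $y=-q$. Replace the friction disk by an inscribed regular $N$-gon with a vertex on the first axis. Choose

$$
y_0=1,\qquad x=\mu(1,0)+\mu\big(\cos(\pi/N),\sin(\pi/N)\big).
$$

The projection of $x$ onto the polygon is the vertex $\mu(1,0)$. Its projection onto the disk has polar angle $\pi/(2N)$. The relative error in Definition 2 is therefore

$$
\frac{\sin(\pi/(4N))}{\cos(\pi/(2N))}\ge\frac\pi{4N}.
$$

The usual model thus needs at least $\pi/(4\varepsilon)$ variables per contact. The folded model uses $5\lceil\log_4(14/\varepsilon)\rceil+13$. Table 1 evaluates these formulas.

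**Table 1.** Variables per contact for accuracy $\varepsilon$.

| $\varepsilon$ | Inscribed regular pyramid, at least | Folded model |
|---|---:|---:|
| $10^{-2}$ | 79 | 43 |
| $10^{-4}$ | 7,854 | 58 |
| $10^{-6}$ | 785,399 | 73 |
| $10^{-8}$ | 78,539,817 | 93 |

### 4.2. A Lower Bound for All Linear Complementarity Models

The next result uses a midpoint argument of the kind familiar from mixed-integer representability [20]. An analogous bound for polyhedral lifts of the cone appears in [13].

**Theorem 3.** *Take one contact with $W=I$ and the loads $q=-(1,x)$, $\|x\|\le2\mu$. Consider an LCP of order $n$ with a fixed matrix and a right-hand side affine in $q$, whose output force is affine in $(z,q)$. Suppose that it is solvable for each of these loads, and that every solution gives a force within $\varepsilon$ of the exact force. Then*

$$
n\ge\tfrac12\log_2(\mu/\varepsilon)-1 .
$$

*If each load has a solution reachable in at most $P$ pivots from the slack basis, then*

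$$
\sum_{i=0}^P\binom ni\ge\tfrac12\sqrt{\mu/\varepsilon}.
$$

*In particular, for fixed $\mu$, the size $n=O(\log(1/\varepsilon))$ forces $P=\Omega(\log(1/\varepsilon))$.*

**Proof.** Choose a solution for each load, and let $Q$ be the number of distinct supports among the chosen solutions. Consider $Q+1$ loads with $\|x\|=2\mu$ and equally spaced polar angles from $0$ to $2\pi/3$. Two of their solutions have the same support. The midpoint of these solutions solves the LCP for the midpoint load.

Let $2\varphi$ be the angle between the two vectors $x$, so $\pi/(3Q)\le\varphi\le\pi/3$. The exact friction force at the midpoint load has norm $\mu$. The average of the two exact friction forces has norm $\mu\cos\varphi$. Both are within $\varepsilon$ of the output at the midpoint, so

$$
2\varepsilon\ge\mu(1-\cos\varphi)\ge2\mu\sin^2\frac\pi{6Q}\ge\frac\mu{2Q^2}.
$$

Always $Q\le2^n$. Under the pivot assumption, the solutions can be chosen with supports of size at most $P$. The last assertion follows from $\sum_{i\le P}\binom ni\le(\mathrm en/P)^P$ for $1\le P\le n$. □

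### 4.3. The Role of the Covering Vector

The small size of the model does not by itself imply a short path.

**Proposition 1.** *There is a one-contact problem with symmetric positive definite $W$ such that, for every $\nu$, some positive covering vector makes Lemke's method take at least $2^\nu/100$ pivots on the LCP (4).*

**Proof.** Take $\mu=1$ and

$$
W=\begin{bmatrix}1&0&0.1\\0&1&0\\0.1&0&1\end{bmatrix},\qquad q=-(1,4,1)^{\mathsf T}.
$$

Give the variable $r_N$ the covering entry $1$, and give every other variable the entry $\delta>0$. The method reaches $t=0$, by Lemma 7 and the proof of Theorem 1. Along the path,

$$
y_0=1-0.1\,r_{T,2},\qquad x=(4,\ 1-0.1\,r_N).
$$

Lemma 5(a) gives $r_N\le1+0.1(1+0.1r_N)$, so $x_2>0$. It then gives $0\le r_{T,2}\le1$ and $0.9\le y_0\le1$. Thus $r_N$ moves continuously from $0$ to at least $0.9$, and $t\le1$ whenever $r_N>0$.

The polar angle of $x$ therefore takes every value between $\arctan(0.91/4)$ and $\arctan(1/4)$. This interval has length greater than $0.02$. It meets at least $2^\nu/100$ of the intervals $(i\theta_\nu,(i+1)\theta_\nu)$.

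Choose one interior angle in each intersection. By Lemma 4(b), the circular chain at $t=0$ has nonzero slacks at these angles, with a different sign sequence for each. For sufficiently small $\delta$, these signs persist for all $t\le1$. The corresponding points of the path lie on different edges. □

The same argument applies to all nearby loads, including regular ones. On those, the covering vector of Algorithm 2 needs only $(\frac52+o(1))\nu$ pivots.

## 5. Conclusions

Coercive contact problems with circular friction cones can be solved to any accuracy by Lemke's method on one LCP of logarithmic size, and this order of size is optimal. For almost every load, the number of pivots is within an additive constant of the number of positive solution components. It grows by $5/4$ per point contact and binary digit asymptotically, whatever the friction coefficients.

The analysis concerns high accuracy for a fixed instance. Its additive constant may be exponential in the number of contacts, and no logarithmic pivot bound is proved for irregular loads. Floating-point behavior and running times relative to Newton-type methods have not been studied. These questions, and the static equilibrium of an unsupported object, remain for future work.

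## References

1. Ai, Z.; Li, C. Block subgradient greedy Kaczmarz methods for robotic grasping problems. MDPI, published 30 June 2026.
2. Klarbring, A. A mathematical programming approach to three-dimensional contact problems with friction. *Comput. Methods Appl. Mech. Eng.* **1986**, *58*, 175–200.
3. Al-Fahed, A.M.; Panagiotopoulos, P.D. Multifingered frictional robot grippers: A new type of numerical implementation. *Comput. Struct.* **1992**, *42*, 555–562.
4. Stewart, D.E.; Trinkle, J.C. An implicit time-stepping scheme for rigid body dynamics with inelastic collisions and Coulomb friction. *Int. J. Numer. Methods Eng.* **1996**, *39*, 2673–2691.
5. Anitescu, M.; Potra, F.A. Formulating dynamic multi-rigid-body contact problems with friction as solvable linear complementarity problems. *Nonlinear Dyn.* **1997**, *14*, 231–247.
6. Lemke, C.E. Bimatrix equilibrium points and mathematical programming. *Manag. Sci.* **1965**, *11*, 681–689.
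7. Beker, O.; Geist, A.R.; Posa, M.; Toussaint, M.; Carpentier, J.; Martius, G. A tutorial on complementarity-based contact models for robotics. *arXiv* **2026**, arXiv:2611.26600.
8. Alart, P.; Curnier, A. A mixed formulation for frictional contact problems prone to Newton like solution methods. *Comput. Methods Appl. Mech. Eng.* **1991**, *92*, 353–375.
9. Acary, V.; Cadoux, F.; Lemaréchal, C.; Malick, J. A formulation of the linear discrete Coulomb friction problem via convex optimization. *Z. Angew. Math. Mech.* **2011**, *91*, 155–175.
10. Song, H.; Fan, Y.; Ascher, U.M.; Pai, D.K. A splitting architecture for exact reduced Coulomb friction. *arXiv* **2026**, arXiv:2607.19599.
11. Eaves, B.C. Homotopies for computation of fixed points. *Math. Program.* **1972**, *3*, 1–22.
12. Saigal, R. On the convergence rate of algorithms for solving equations that are based on methods of complementary pivoting. *Math. Oper. Res.* **1977**, *2*, 108–124.
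13. Ben-Tal, A.; Nemirovski, A. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* **2001**, *26*, 193–205.
14. Kaibel, V.; Pashkovich, K. Constructing extended formulations from reflection relations. In *Integer Programming and Combinatorial Optimization*; Springer: Berlin, Germany, 2011; pp. 287–300.
15. Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Netw.* **2017**, *94*, 103–114.
16. Beach, B.; Hildebrand, R.; Huchette, J. Compact mixed-integer programming formulations in quadratic optimization. *J. Glob. Optim.* **2022**, *84*, 869–912.
17. Aydinoglu, A.; Fazlyab, M.; Morari, M.; Posa, M. Stability analysis of complementarity systems with neural network controllers. In *Hybrid Systems: Computation and Control*; ACM: New York, NY, USA, 2021.
18. Cottle, R.W.; Pang, J.-S.; Stone, R.E. *The Linear Complementarity Problem*; Academic Press: Boston, MA, USA, 1992.
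19. Bochnak, J.; Coste, M.; Roy, M.-F. *Real Algebraic Geometry*; Springer: Berlin, Germany, 1998.
20. Lubin, M.; Vielma, J.P.; Zadik, I. Mixed-integer convex representability. *Math. Oper. Res.* **2022**, *47*, 720–749.
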